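# A Sharp Gaussian Equivalence Criterion for Compressive Sensing MRI with Rician Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnitude images in Magnetic Resonance Imaging (MRI) carry Rician noise, and robust models for Compressive Sensing MRI (CS-MRI) undersample the Fourier transform of such an image. Each k-space sample combines all $N$ pixels and is nearly Gaussian. We ask when the $m$ samples are *jointly* Gaussian, so that only the mean and variance of the Rician law matter. The answer depends on one arithmetic quantity of the mask: the largest number $R$ of ways to write a frequency as a sum of three sampled frequencies. For every mask, the worst-case relative entropy between the Rician and Gaussian models equals $R/N$ up to absolute constants. When $m=o(N)$, the models are asymptotically equivalent if and only if $R=o(N)$. The threshold is $m=N^{1/2}$ for low-pass masks and $m=N^{2/3}$ for random masks, while Cartesian masks never give equivalence. The proofs rest on an entropy expansion for arbitrary deterministic projections of independent variables. It is effective up to dimension $N^{1-\gamma}$ for any $\gamma>0$, whereas the earlier bound stops at $N^{1/2}$.

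## 1 Introduction

CS-MRI recovers an image from a subset of its Fourier coefficients [18]. Liu, Zhang, Cheng, Fan and Luo [17] argued that a robust reconstruction should treat the noise as Rician rather than Gaussian. Their formulation corresponds to the observation model

$$
\mathbf y=\mathbf{PFz},\qquad \mathbf z=\sqrt{(\mathbf x+\mathbf n_1)^2+\mathbf n_2^2}. \tag{1}
$$

Here $\mathbf x\in[0,\infty)^N$ is an image on the grid $\mathbb Z_d^2$ with $N=d^2$, $\mathbf F$ is the unitary Fourier transform, and $\mathbf P$ keeps the frequencies in a nonempty mask $\Omega\subset\mathbb Z_d^2$. We normalize the noise level, so $\mathbf n_1,\mathbf n_2$ are independent standard Gaussian vectors. Since $\mathbf z$ is real, we may assume $\Omega=-\Omega$. Put $m=|\Omega|$ and $\delta=m/N$.

A noisy pixel of intensity $x$ has mean $\mu(x)$ and variance $v(x)$, and a Gaussian model can reproduce both. Let $\mathrm{Ric}_{\mathbf x}$ be the law of $\mathbf y$ in Eq. (1). Let $\mathrm{Gau}_{\mathbf x}$ be its law when the $z_j$ are replaced by independent $\mathcal N(\mu(x_j),v(x_j))$ variables. With full sampling, these laws are far apart. **For which masks does the difference survive undersampling?**

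The answer involves the counts

$$
R_r(\omega)=\#\{(\omega_1,\dots,\omega_r)\in\Omega^r:\ \omega_1+\dots+\omega_r=\omega\},\qquad R=\max_\omega R_3(\omega).
$$

There are $m^3$ triples, and two entries together with the sum determine the third. Hence

$$
m^3/N\le R\le m^2. \tag{2}
$$

### Related Works

The Rician law of a single pixel is well understood [14], and variance stabilization makes it accessible to Gaussian denoisers [12]. Eq. (1) describes data synthesized from stored magnitude images, a practice whose biases were studied empirically in [25]. It does not describe raw scanner data, whose noise is already Gaussian. We know of no earlier study of when the joint law in Eq. (1) is Gaussian.

Rates in the entropic central limit theorem under a Poincaré inequality go back to [1, 15]. Bobkov, Chistyakov and Götze [5] obtained an expansion in fixed dimension. High-dimensional bounds were proved in [10] and recently in [11, 19, 26]. These concern identically distributed summands with full-dimensional laws. In Eq. (1), each pixel contributes a summand supported on its own line. A Gaussian coupling for low-rank summands appears in [4], and Gaussian random projections are treated in [24].

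The closest result is due to Bubeck and Ganguly [9, Theorem 3]. They bound the relative entropy of a deterministic $m$-dimensional projection of $N$ i.i.d. variables with a spectral gap. Their bound is at best of order $m^2/N$, so it gives Gaussianity only below $m=N^{1/2}$. Cubic tests and error-function transitions, which both occur below, are known for Wishart matrices [8, 23].

### Contributions

- We express the relative entropy and the total variation distance of a deterministic projection through its cumulant tensors. The error constants do not depend on the dimension (Theorem 1).
- We determine the worst-case divergence between the two MRI models for every mask, and characterize their statistical equivalence (Theorem 2).
- We show that the Gaussian model approximates the Fisher information about the image at all small sampling rates, even when equivalence fails (Theorem 3).
- For pure noise, we find the limiting total variation distance uniformly over all masks (Theorem 4).

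## 2 Our Framework for Undersampled Noise

This section isolates the four ingredients of the analysis. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

**Sampling Module:** Let $u_1,\dots,u_N\in\mathbb R^m$ satisfy

$$
\sum_i u_iu_i^\top=I,\qquad \|u_i\|^2\le\varepsilon .
$$

**Noise Module:** Let $\xi_1,\dots,\xi_N$ be independent, with mean $0$ and variance $1$. For a constant $M\ge1$, we assume:

(A1) $\operatorname{Var}g(\xi_i)\le M\,\mathbb E g'(\xi_i)^2$ for all locally Lipschitz $g$;

(A2) $\xi_i$ has a density whose variation on $\mathbb R$ is at most $M$.

Condition (A1) gives a uniform exponential moment [7]. The observation is $Y=\sum_i\xi_iu_i$, and $D(Y)$ denotes its relative entropy with respect to $\mathcal N(0,I)$.

**Cumulant Module:** With $\kappa_r$ denoting the $r$-th cumulant, define

$$
K_r=\sum_i\kappa_r(\xi_i)\,u_i^{\otimes r},\qquad \Delta_k=\sum_{r=3}^k\frac{\|K_r\|^2}{r!}.
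$$

**Polynomial Module:** The Appell polynomials of a random variable or vector $X$ are defined by

$$
\frac{e^{\langle\theta,X\rangle}}{\mathbb E e^{\langle\theta,X\rangle}}=\sum_{r\ge0}\frac{\langle\theta^{\otimes r},A_r(X)\rangle}{r!}.
$$

For a standard Gaussian vector they are the Hermite tensors $H_r$. For tuples $T=(T_1,\dots,T_k)$ of symmetric tensors of orders $1,\dots,k$, put

$$
\langle T,T'\rangle=\sum_{r=1}^k\frac{\langle T_r,T'_r\rangle}{r!},\qquad \|T\|^2=\langle T,T\rangle,\qquad W(T)=\sum_{r=1}^k\frac{\langle T_r,A_r(Y)\rangle}{r!}.
$$

## 3 Theoretical Investigations

In this section, the positive constants $C$ and $\varepsilon_0$ depend only on $M$ and $k$. A *test function* is a smooth bounded function whose derivatives are all bounded. Proofs are in Section 7.

The first proposition says that projection smooths the noise. This is needed because a dark Rician pixel has infinite Fisher information with respect to translation.

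**Proposition 1.** *If $\varepsilon\le1/32$, then $\|\mathbb E\nabla f(Y)\|\le C\|f(Y)\|_2$ for every test function $f$.*

The second describes what remains of an additive statistic after projection.

**Proposition 2.** *Let $k\ge1$ and $\varepsilon\le\varepsilon_0$. Let $S=\sum_i\psi_i(\xi_i)$ have centered, square-integrable summands, and put*

$$
T_r=\mathbb E[SA_r(Y)]=\sum_i\mathbb E[\psi_i(\xi_i)A_r(\xi_i)]\,u_i^{\otimes r},\qquad 1\le r\le k.
$$

*Then both $\|\mathbb E[S\mid Y]-W(T)\|_2$ and $\big|\,\|\mathbb E[S\mid Y]\|_2-\|T\|\,\big|$ are at most*

$$
C\sqrt\varepsilon\,\|T\|+C\varepsilon^{k/2}\|S\|_2 .
$$

**Remark 1.** The score of a product model is additive, and the score of $Y$ is its conditional expectation. Proposition 2 therefore computes Fisher information after undersampling. It can be viewed as a higher-order form of the projection method of Johnson and Barron [15].

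**Theorem 1.** *Fix $k\ge3$ and $M$.*

*(a) If $\varepsilon\le\varepsilon_0$, then*

$$
\Big|\sqrt{2D(Y)}-\sqrt{\Delta_k}\Big|\le C\sqrt{\varepsilon\Delta_k}+C\sqrt{m\varepsilon^{k-1}} .
$$

*For every $\varepsilon$, we have $D(Y)\le Cm$.*

*(b) Along any sequence with $m\varepsilon^{k-1}\to0$,*

$$
\mathrm{TV}\big(Y,\mathcal N(0,I)\big)=\operatorname{erf}\sqrt{\Delta_k/8}+o(1).
$$

**Remark 2.** Suppose $\varepsilon=O(m/N)$ and $m\le N^{1-\gamma}$. Then $m\varepsilon^{k-1}\to0$ once $k>1/\gamma$. In this whole range, $Y$ is asymptotically Gaussian if and only if $\Delta_k\to0$. The vectors $u_i$ need not be random or generic.

## 4 CS-MRI with Rician Noise

We now return to Eq. (1). In this section and the next, $c$ and $C$ are positive absolute constants.

**Reduction to the Framework:** Since $\Omega=-\Omega$, the matrix $\mathbf F^*\mathbf P^\top\mathbf{PF}$ is a real projection. Write it as $U^\top U$, where $U\in\mathbb R^{m\times N}$ has orthonormal rows. Observing $\mathbf y$ is equivalent to observing $U\mathbf z$. Set

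$$
\Sigma=U\operatorname{diag}(v(x_j))U^\top,\qquad u_j=\sqrt{v(x_j)}\,\Sigma^{-1/2}Ue_j,\qquad \xi_j=\frac{z_j-\mu(x_j)}{\sqrt{v(x_j)}}. \tag{3}
$$

Then $Y$ is the whitened data, and it is standard Gaussian under $\mathrm{Gau}_{\mathbf x}$. By Lemma 3 below, Theorem 1 applies to every image with $M=48$ and $\varepsilon=48\delta$.

**Equivalence Criterion:** Two models are *asymptotically equivalent*, in the sense of Le Cam, if each can be converted into the other by a randomized map that does not depend on $\mathbf x$, with total variation error tending to zero uniformly in $\mathbf x$. All decision problems with uniformly bounded loss then have asymptotically the same risks. For a prior $\pi$ on images, let $\mathrm{Ric}_\pi$ and $\mathrm{Gau}_\pi$ be the resulting laws of the data.

**Theorem 2.**

*(a) For every mask,*

$$
c\,\frac RN\le\sup_{\mathbf x}D(\mathrm{Ric}_{\mathbf x}\,\|\,\mathrm{Gau}_{\mathbf x})\le C\,\frac RN .
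$$

*The lower bound already holds for an image that is a constant plus one cosine.*

*(b) For every mask and every $0<s\le R/N$, there are priors $\pi,\pi'$ on $[0,C]^N$ with*

$$
\mathrm{TV}(\mathrm{Ric}_\pi,\mathrm{Ric}_{\pi'})\ge\frac{s}{s+C},\qquad \mathrm{TV}(\mathrm{Gau}_\pi,\mathrm{Gau}_{\pi'})\le C\sqrt{\delta s}.
$$

*(c) Along any sequence of masks with $m=o(N)$, the two models are asymptotically equivalent if and only if $R=o(N)$.*

**Remark 3.** Suppose $\delta\to0$ and $R/N\to\infty$, and let $s$ grow slowly. Part (b) then gives two hypotheses about the image that Rician data separate with vanishing error, while Gaussian data do no better than guessing.

**Local Information:** For $a\in\mathbb R^N$, let $I_{\rm Ric}(a)$ and $I_{\rm Gau}(a)$ be the Fisher informations of the two models at $\mathbf x$ in the direction $a$.

**Theorem 3.** *If $\delta\le c$, then for every mask, image and direction,*

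$$
\Big|\sqrt{I_{\rm Ric}(a)}-\sqrt{I_{\rm Gau}(a)}\Big|\le C\sqrt{\delta\,I_{\rm Gau}(a)}+C\delta\|a\| .
$$

*In particular, $I_{\rm Ric}(e_j)=(1+O(\sqrt\delta))\,I_{\rm Gau}(e_j)$ for every pixel with $x_j\ge1$.*

## 5 Results on Standard Masks

For the blank image $\mathbf x=0$, the pixels are Rayleigh distributed. Their skewness and excess kurtosis are

$$
\kappa_3=\frac{2\sqrt\pi(\pi-3)}{(4-\pi)^{3/2}}\approx0.631,\qquad \kappa_4=\frac{24\pi-6\pi^2-16}{(4-\pi)^2}\approx0.245 .
$$

**Theorem 4.** *As $N\to\infty$, uniformly over all masks,*

$$
\mathrm{TV}(\mathrm{Ric}_0,\mathrm{Gau}_0)=\operatorname{erf}\sqrt{\frac{\kappa_3^2R_3(0)}{48N}+\frac{\kappa_4^2R_4(0)}{192N^2}}+o(1).
$$

**Comparison of Masks:** Table 1 lists the exact conditions under which the total variation distance tends to zero. Section 8 defines the masks and verifies the entries. For random masks, $m$ is the expected size and convergence is in probability.

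| Mask | Uniformly over images | Blank image |
|---|---|---|
| Cartesian, with the central line | never | never |
| Low-pass square | $m=o(N^{1/2})$ | $m=o(N^{1/2})$ |
| Uniform random | $m=o(N^{2/3})$ | $m=o(N^{2/3})$ |
| Random in a high-frequency band | $m=o(N^{2/3})$ | $m=o(N^{3/4})$ |

*Table 1: When undersampled Rician noise is Gaussian. No mask improves on the last row.*

## 6 Conclusions

Whether the Rician shape of the noise survives undersampling is decided by the additive triples of the mask. When $R=o(N)$, a Gaussian model with the correct mean and variance loses nothing. Beyond that point the shape carries additional information about the image, although it changes the Fisher information little at small sampling rates. The constants have not been optimized, and we make no numerical claim for a particular image size.

## 7 Supplemental Materials

We begin with two elementary facts. For a tensor $V$ of order $r$ and a tuple $\mathbf i=(i_1,\dots,i_r)$, write $V_{\mathbf i}=V(u_{i_1},\dots,u_{i_r})$. Then

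$$
\sum_{\mathbf i}V_{\mathbf i}^2=\|V\|^2,\qquad \sum_{\mathbf i:\ i_1=\dots=i_q}V_{\mathbf i}^2\le\varepsilon^{q-1}\|V\|^2,\qquad \Big\|\sum_ia_iu_i^{\otimes r}\Big\|^2\le\varepsilon^{r-1}\sum_ia_i^2. \tag{4}
$$

The identity follows from $\sum u_iu_i^\top=I$. For the first inequality, use $\|u_i\|^2\le\varepsilon$ in $q-1$ slots and the identity in the others. The last inequality is dual to the case $q=r$.

Next, suppose a statistic $Q$ has variance at most $\sigma^2$ under laws $P$ and $P'$, and that its two means differ by $h\neq0$. Then

$$
\mathrm{TV}(P,P')\ge\frac{h^2}{h^2+4\sigma^2}. \tag{5}
$$

Indeed, center $Q$ at the midpoint of its means. Cauchy–Schwarz gives $h^2\le2\,\mathrm{TV}\int Q^2\,d(P+P')\le\mathrm{TV}\cdot(4\sigma^2+h^2)$.

### Proof of Proposition 1

We split each density into smooth pieces and integrate by parts, in the spirit of [2]. The residual correction in Step 2 resembles the golfing scheme of [13].

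**Step 1: a mixture.** Write $J(q)=\int q'^2/q$. By the layer-cake and coarea formulas, a density of variation at most $M$ is a mixture of uniform densities on intervals whose length $\ell$ satisfies $\mathbb E[2/\ell]\le M$; see also [6].

Let $\chi(t)=\cos(\pi t/2)\mathbf 1_{|t|\le1}$. The functions $\chi^2(\log\frac s{1-s}-l)$, $l\in\mathbb Z$, sum to one on $(0,1)$. On the support of the $l$-th function, $s(1-s)\asymp e^{-|l|}$. Its mass is therefore of order $e^{-|l|}$, and after normalization it has $J\le Ce^{2|l|}$. Rescale this decomposition to each interval.

We can thus generate the $\xi_i$ from independent labels. Given its label, $\xi_i$ has a compactly supported Lipschitz density with Fisher information $J_i$, and

$$
\mathbb EJ_i^{1/4}\le C\,\mathbb E\ell^{-1/2}\sum_le^{-|l|/2}\le C .
$$

After adding independent randomness to the labels, write $J_i=h_i(\tau_i)$, where $h_i$ is nonincreasing and the $\tau_i$ are independent and uniform on $(0,1)$. Since $t\,h_i(t)^{1/4}\le\mathbb EJ_i^{1/4}$, we have $J_i\le C\tau_i^{-4}$.

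Put $\mathcal E_j=\{i:\tau_i\le2^{-j}\}$ for $j\ge0$. Then $J_i\le C16^j$ for $i\notin\mathcal E_j$, and almost surely $\mathcal E_j$ is eventually empty.

**Step 2: representing a direction.** Fix a unit vector $a_0$. For $j\ge1$, define

$$
w_{ij}=\begin{cases}1,&i\notin\mathcal E_{j-1},\\2,&i\in\mathcal E_{j-1}\setminus\mathcal E_j,\\0,&i\in\mathcal E_j,\end{cases}\qquad a_j=\sum_i(1-w_{ij})\langle u_i,a_{j-1}\rangle u_i .
$$

Given $\mathcal E_0,\dots,\mathcal E_{j-1}$, the variables $1-w_{ij}$ are independent, centered and bounded by one. Hence $\mathbb E\|a_j\|^2\le\varepsilon\,\mathbb E\|a_{j-1}\|^2\le\varepsilon^j$.

Also, $a_j=0$ once $\mathcal E_{j-1}$ is empty. The coefficients $b_i=\sum_jw_{ij}\langle u_i,a_{j-1}\rangle$ therefore satisfy $\sum_ib_iu_i=\sum_j(a_{j-1}-a_j)=a_0$. By Minkowski's inequality and $\varepsilon\le1/32$,

$$
\Big(\mathbb E\sum_ib_i^2J_i\Big)^{1/2}\le\sum_{j\ge1}\big(C16^j\varepsilon^{j-1}\big)^{1/2}\le C .
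$$

**Step 3: integration by parts.** Let $\rho_i$ be the logarithmic derivative of the conditional density of $\xi_i$, evaluated at $\xi_i$. Given the labels, the $b_i$ are fixed and the $\rho_i$ are independent and centered, with variances $J_i$. Thus

$$
|\mathbb E\langle a_0,\nabla f(Y)\rangle|=\Big|\mathbb E\Big[f(Y)\sum_ib_i\rho_i\Big]\Big|\le C\|f(Y)\|_2 .\qquad\square
$$

### Proof of Proposition 2

**Lemma 1.** *For $\varepsilon\le\varepsilon_0$, the indices can be split into $2k+1$ blocks with the following property. If $B$ is a union of at most $k$ blocks, possibly empty, then every test function satisfies*

$$
\mathbb E\,\big\|\mathbb E[\nabla^rf(Y)\mid\xi_i,\ i\in B]\big\|^2\le C\|f(Y)\|_2^2,\qquad r\le k+1.
$$

*Proof.* Put $L=2k+1$. Marcus, Spielman and Srivastava [20, Corollary 1.5] give a partition $B_1,\dots,B_L$ such that

$$
\Gamma_l:=\sum_{i\in B_l}u_iu_i^\top\preceq(L^{-1/2}+\sqrt\varepsilon)^2I .
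$$

These matrices sum to $I$, so $\Gamma_l\succeq I/(2L)$ for small $\varepsilon$. Apply Proposition 1 to the vectors $\Gamma_l^{-1/2}u_i$, $i\in B_l$. With $Y_l=\sum_{i\in B_l}\xi_iu_i$, this gives

$$
\|\nabla_y\,\mathbb Ef(y+Y_l)\|^2\le C\,\mathbb Ef(y+Y_l)^2\quad\text{for all }y.
$$

Apply this inequality entrywise $r$ times, each time with a different block outside $B$. Jensen's inequality handles the remaining blocks. $\square$

**Lemma 2.** *Let $W^\circ(T)=\sum_r\frac1{r!}\sum_{\mathbf i\ \rm distinct}(T_r)_{\mathbf i}\,\xi_{i_1}\cdots\xi_{i_r}$. For every $\varepsilon\le1$,*

$$
\|W(T)-W^\circ(T)\|_2\le C\sqrt\varepsilon\|T\|,\qquad(1-C\varepsilon)\|T\|^2\le\|W^\circ(T)\|_2^2\le\|T\|^2 .
$$

*Proof.* By independence, $A_r(Y)=\sum_{\mathbf i}A_{\mathbf i}\,u_{i_1}\otimes\dots\otimes u_{i_r}$. Here $A_{\mathbf i}=\prod_jA_{n_j}(\xi_j)$, and $n_j$ is the multiplicity of $j$ in $\mathbf i$.

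Each factor with $n_j\ge1$ is centered. Two such products are therefore orthogonal unless they use the same set of indices. Each set is used by at most $C$ tuples, and $\|A_{\mathbf i}\|_2\le C$.

By Eq. (4), the sum of $(T_r)_{\mathbf i}^2$ over tuples with a repeated index is at most $\binom r2\varepsilon\|T_r\|^2$. This proves the first bound. It also proves the second, because $\|W^\circ(T)\|_2^2=\sum_r\frac1{r!}\sum_{\mathbf i\ \rm distinct}(T_r)_{\mathbf i}^2$. $\square$

Now fix a test function with $\|f(Y)\|_2\le1$, and put $\mathcal Df=(\mathbb E\nabla^rf(Y))_{r=1}^k$. We compare both $\mathbb E[Sf(Y)]$ and $\mathbb E[W(T)f(Y)]$ with $\langle T,\mathcal Df\rangle$.

**Step 1: the additive statistic.** Define

$$
g_i(\xi_i)=\mathbb E[f(Y)\mid\xi_i],\qquad h_i(\xi_i)=g_i(\xi_i)-\sum_{r=0}^k\frac{\mathbb Eg_i^{(r)}(\xi_i)}{r!}A_r(\xi_i).
$$

For $r\ge1$, we have $A_r'=rA_{r-1}$ and $\mathbb EA_r=0$. Thus $h_i$ and its first $k$ derivatives are centered. Applying (A1) $k+1$ times gives $\|h_i\|_2\le C\|g_i^{(k+1)}\|_2$.

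Moreover, $g_i^{(k+1)}=\langle\mathbb E[\nabla^{k+1}f(Y)\mid\xi_i],u_i^{\otimes(k+1)}\rangle$. Conditioning on the whole block of $i$ can only increase its $L^2$ norm. Summing over each block with Eq. (4) and Lemma 1 gives $\sum_i\|h_i\|_2^2\le C\varepsilon^k$. Therefore

$$
|\mathbb E[Sf(Y)]-\langle T,\mathcal Df\rangle|=\Big|\sum_i\mathbb E[\psi_ih_i]\Big|\le C\varepsilon^{k/2}\|S\|_2. \tag{6}
$$

**Step 2: the polynomial.** On functions of one variable $\xi_i$, consider the functionals $\Lambda g=\mathbb E[\xi_ig]$ and $\widetilde\Lambda g=\mathbb Eg'$. By (A1),

$$
|\Lambda g|,\ |\widetilde\Lambda g|\le\sqrt M\|g'\|_2,\qquad|\Lambda g-\widetilde\Lambda g|=|\Lambda(g-\xi_i\mathbb Eg')|\le M\|g''\|_2 .
$$

For a tuple $\mathbf i$ of $r\le k$ distinct indices, let $g_{\mathbf i}=\mathbb E[f(Y)\mid\xi_{i_1},\dots,\xi_{i_r}]$. Replace $\Lambda$ by $\widetilde\Lambda$ one variable at a time. Derivatives in one variable commute with functionals in the others, so the bounds above can be applied successively. This gives

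$$
e_{\mathbf i}:=\big|\mathbb E[\xi_{i_1}\cdots\xi_{i_r}f(Y)]-(\mathbb E\nabla^rf(Y))_{\mathbf i}\big|\le C\sum_{l=1}^r\|\partial_{i_l}\partial_{i_1}\cdots\partial_{i_r}g_{\mathbf i}\|_2 .
$$

The derivative on the right is a conditional expectation of $\nabla^{r+1}f(Y)(u_{i_l},u_{i_1},\dots,u_{i_r})$, in which one index occurs twice. Group the tuples by the blocks containing their entries, and enlarge the conditioning to the union of those blocks. There are at most $C$ groups, so Eq. (4) and Lemma 1 give $\sum_{\mathbf i}e_{\mathbf i}^2\le C\varepsilon$.

Lemma 1 also gives $\|\mathcal Df\|\le C$. Hence tuples with a repeated index contribute at most $C\sqrt\varepsilon\|T\|$ to $\langle T,\mathcal Df\rangle$. Cauchy–Schwarz and Lemma 2 now yield

$$
|\mathbb E[W(T)f(Y)]-\langle T,\mathcal Df\rangle|\le C\sqrt\varepsilon\|T\|. \tag{7}
$$

Test functions are dense in $L^2$ of the law of $Y$. Eqs. (6) and (7) thus prove the first assertion, and Lemma 2 gives the second. $\square$

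### Proof of Theorem 1

**Part (a).** Let $\zeta_i$ be independent standard Gaussians. Put $\xi_i^t=e^{-t}\xi_i+\sqrt{1-e^{-2t}}\,\zeta_i$ and $Y^t=\sum_i\xi_i^tu_i$. The variable $\xi_i^t$ satisfies (A1) with constant $M$. Its density $p_i^t$ has variation at most $\min\{e^tM,(1-e^{-2t})^{-1/2}\}\le\sqrt2M$. Proposition 2 therefore applies uniformly in $t>0$.

Let $\phi_i^t(s)=(\log p_i^t)'(s)+s$ and $S^t=\sum_i\phi_i^t(\xi_i^t)u_i$. Integration by parts shows that $\mathbb E[S^t\mid Y^t]$ is the score of $Y^t$ relative to $\mathcal N(0,I)$. De Bruijn's identity [3, 9] gives

$$
D(Y)=\int_0^\infty\|\mathbb E[S^t\mid Y^t]\|_2^2\,dt,\qquad\int_0^\infty\|S^t\|_2^2\,dt=\sum_i\|u_i\|^2D(\xi_i)\le Cm .
$$

The last bound holds because (A2) bounds the densities by $M/2$. In particular, $D(Y)\le Cm$.

If $\lambda$ is the cumulant generating function of $\xi_i^t$, then $\mathbb E[\phi_i^t(\xi_i^t)e^{\theta\xi_i^t-\lambda(\theta)}]=\lambda'(\theta)-\theta$. Hence $\mathbb E[\phi_i^tA_r(\xi_i^t)]$ vanishes for $r=1$ and equals $e^{-(r+1)t}\kappa_{r+1}(\xi_i)$ for $r\ge2$.

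Apply Proposition 2, with $k-1$ in place of $k$, to each coordinate of $S^t$. Minkowski's inequality over the coordinates gives

$$
\big|\,\|\mathbb E[S^t\mid Y^t]\|_2-\alpha(t)\big|\le C\sqrt\varepsilon\,\alpha(t)+C\varepsilon^{(k-1)/2}\|S^t\|_2,\qquad\alpha(t)^2=\sum_{r=3}^k\frac{e^{-2rt}\|K_r\|^2}{(r-1)!}.
$$

Since $\int_0^\infty\alpha(t)^2dt=\Delta_k/2$, the triangle inequality in $L^2(dt)$ proves (a).

**Part (b).** The hypothesis implies $\varepsilon\to0$. Write $\Delta=\Delta_k$, $K=(0,0,K_3,\dots,K_k)$ and $G=\sum_i\zeta_iu_i$. Define

$$
Q(y)=\sum_{r=3}^k\frac{\langle K_r,H_r(y)\rangle}{r!}.
$$

Then $Q(G)$ has mean $0$ and variance $\Delta$.

To analyze $Q(Y)$, put $\beta_{ij}=\langle K_j,u_i^{\otimes j}\rangle$ for $3\le j\le k$. We have $|\beta_{ij}|\le C\sum_l\langle u_l,u_i\rangle^2\le C$, and Eq. (4) gives $\sum_i\beta_{ij}^2\le C\varepsilon^2\Delta$.

The Hermite generating function equals the Appell generating function of $Y$ times $\exp\sum_{j\ge3}\langle K_j,\theta^{\otimes j}\rangle/j!$. Consequently,

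$$
\langle u_i^{\otimes r},H_r(Y)\rangle-\langle u_i^{\otimes r},A_r(Y)\rangle-\beta_{ir}
$$

is a fixed linear combination of terms $\beta_{ij_1}\cdots\beta_{ij_q}\langle u_i^{\otimes s},A_s(Y)\rangle$. In each term, either $s,q\ge1$, or $s=0$ and $q\ge2$.

Multiply by $\kappa_r(\xi_i)/r!$ and sum over $i$ and $r$. Terms of the first kind are centered, with $L^2$ norm at most $C\varepsilon\sqrt\Delta$ by Eq. (4) and Lemma 2. Terms of the second kind sum to $O(\varepsilon^2\Delta)$. Thus

$$
\mathbb EQ(Y)=(1+O(\varepsilon^2))\Delta,\qquad\|Q(Y)-\mathbb EQ(Y)-W^\circ(K)\|_2\le C\sqrt{\varepsilon\Delta}. \tag{8}
$$

It suffices to treat subsequences on which $\Delta\to\Delta_*\in[0,\infty]$. If $\Delta_*=0$, use (a) and Pinsker's inequality. If $\Delta_*=\infty$, use Eqs. (5) and (8). In the remaining case, we may assume that each $\|K_r\|$ converges. Let $X\sim\mathcal N(0,\Delta_*)$. We use two published results.

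- Gaussian chaoses of distinct fixed orders converge jointly to independent normal variables if their variances converge and all nontrivial self-contractions of their kernels tend to zero [22].
- Consider multilinear polynomials of bounded degree and unit variance in independent standardized inputs with bounded third absolute moments. The *influence* of an input is the sum of the squared coefficients involving it. If the largest influence tends to zero, replacing the inputs by Gaussians changes the distribution function by $o(1)$ [21].

By Eq. (4), every nontrivial flattening of $K_r$ into a matrix has operator norm at most $C\varepsilon^{(r-2)/2}$. The contractions therefore have norm at most $C\sqrt{\varepsilon\Delta}$, and $Q(G)\Rightarrow X$.

The influence of $\xi_i$ on $W^\circ(K)$ is at most $C\sum_r\|K_r(u_i,\cdot)\|^2\le C\varepsilon\Delta$. Eq. (8), together with Lemma 2 for Gaussian inputs, then gives $Q(Y)\Rightarrow X+\Delta_*$.

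It remains to show that no test improves on $Q$. Let $[\cdot]_b$ denote truncation to $[-b,b]$. Let $\nu_b$ have density proportional to $e^{[Q]_b}$ with respect to $\mathcal N(0,I)$. Part (a) gives $D(Y)\to\Delta_*/2$, so for fixed $b$,

$$
D(Y\|\nu_b)\to\frac{\Delta_*}2-\mathbb E[X+\Delta_*]_b+\log\mathbb Ee^{[X]_b},\qquad\mathrm{TV}(\nu_b,G)\to\frac12\mathbb E\left|\frac{e^{[X]_b}}{\mathbb Ee^{[X]_b}}-1\right| .
$$

As $b\to\infty$, the first limit tends to $0$. The second tends to $\frac12\mathbb E|e^{X-\Delta_*/2}-1|=\operatorname{erf}\sqrt{\Delta_*/8}$. Pinsker's inequality and the triangle inequality finish the proof. $\square$

### Proof of Theorem 2

Let $Z_x=\|(x,0)+n\|$ with $n\sim\mathcal N(0,I_2)$, and put $c_r(x)=\kappa_r(Z_x)$.

**Lemma 3.** *For every $x\ge0$, the variable $Z_x$ has Poincaré constant at most $1$, its density has variation at most $4$, and $1/48\le v(x)\le1$. The function $c_3$ is smooth, positive at $0$, and tends to $0$ at infinity.*

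*Proof.* The variable $Z_x$ is a 1-Lipschitz function of $n$. The Gaussian Poincaré inequality gives the first claim and $v\le1$.

Let $\varphi$ be the density of $n$. The density of $Z_x$ is $p_x(z)=z\int_0^{2\pi}\varphi(z\cos\theta-x,z\sin\theta)\,d\theta$, which vanishes at $0$. Differentiating gives

$$
\int|p_x'|\le\mathbb E[1/Z_x]+\mathbb E\|n\|\le2+\sqrt{\pi/2}<4 .
$$

Here $\mathbb E[1/Z_x]\le2$ follows by using $\varphi\le1/(2\pi)$ on the unit disc. Hence $p_x\le2$, which forces $v\ge1/48$.

Finally, $c_3(0)=(\pi-3)\sqrt{\pi/2}$. As $x\to\infty$, the variable $Z_x-x$ tends to the first coordinate of $n$ and is dominated by $\|n\|$, so $c_3(x)\to0$. Smoothness follows by differentiating the Gaussian density. $\square$

The entries of $U^\top U$ are $N^{-1}\sum_{\omega\in\Omega}e^{2\pi\mathrm i\,\omega\cdot(j-l)/d}$. For $a\in\mathbb R^N$, put $\hat a(\omega)=N^{-1}\sum_ja_je^{-2\pi\mathrm i\,\omega\cdot j/d}$. Expanding the $r$-th power gives

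$$
\Big\|\sum_ja_j(Ue_j)^{\otimes r}\Big\|^2=\sum_{j,l}a_ja_l\,(U^\top U)_{jl}^{\,r}=N^{2-r}\sum_\omega R_r(\omega)|\hat a(\omega)|^2. \tag{9}
$$

In the reduction (3), we have $K_r=(\Sigma^{-1/2})^{\otimes r}\sum_jc_r(x_j)(Ue_j)^{\otimes r}$ and $I/48\preceq\Sigma\preceq I$. Thus

$$
\Delta_3\asymp\frac1N\sum_\omega R_3(\omega)|\hat a(\omega)|^2,\qquad a_j=c_3(x_j). \tag{10}
$$

Fix $\omega_*$ with $R_3(\omega_*)=R$, and put $\vartheta_j=2\pi\omega_*\cdot j/d$.

**Part (a), upper bound.** Eq. (10) and Parseval's identity give $\Delta_3\le CR/N$. Eq. (2) gives $m\delta^2\le R/N$. If $48\delta\le\varepsilon_0$, apply Theorem 1(a) with $k=3$. Otherwise $\delta$ is bounded below, and $D(Y)\le Cm\le C'm\delta^2$.

**Part (a), lower bound.** By Lemma 3, there is an interval $[x_*-h,x_*+h]\subset(0,\infty)$ on which $c_3\ge c$ and $c_3'\le-c$. Take $x_j=x_*+h\cos\vartheta_j$. If $\omega_*=0$, then $\hat a(0)\ge c$. Otherwise,

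$$
\operatorname{Re}\hat a(\omega_*)=\frac1N\sum_j\big(c_3(x_j)-c_3(x_*)\big)\cos\vartheta_j\le-\frac{ch}2 .
$$

In both cases, $\Delta_4\ge\Delta_3\ge c'R/N$. Since $m\delta^3\le\delta R/N$, Theorem 1(a) with $k=4$ proves the bound whenever $\delta\le\delta_1$, for a small absolute constant $\delta_1$.

Suppose $\delta>\delta_1$ and $N\ge4/\delta_1$. Pass to a symmetric submask whose size is between $\delta_1N/2$ and $\delta_1N$. This cannot increase the divergence. By the previous case and Eq. (2), the divergence for a suitable image is at least $cN\ge cR/N$.

Only finitely many masks have $N<4/\delta_1$. For each of them the blank image has $K_4\ne0$ by Eq. (9), so its divergence is positive.

**Part (b).** We use moment-matched priors, a device from [16]. Let $\gamma_r(x)$ be the $r$-th moment of $\mathcal N(\mu(x),v(x))$. At infinity, $\gamma_r(x)\sim x^r$, while the nonzero function $c_3$ tends to zero. Hence $\gamma_0,\dots,\gamma_4,c_3$ are linearly independent. We can therefore fix intensities $b_1,\dots,b_6\ge0$ and numbers $|\eta_l|\le1/12$ with

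$$
\sum_l\eta_l\gamma_r(b_l)=0\quad(0\le r\le4),\qquad c_*:=\sum_l\eta_lc_3(b_l)>0 .
$$

For $t\in[0,1]$, let $\pi_t$ have independent pixels with

$$
\Pr(x_j=b_l)=\tfrac16+t\eta_l\cos\vartheta_j .
$$

In both models the noisy pixels are independent mixtures. Their mean $\bar\mu$ and variance $\bar v$ do not depend on $j$, on $t$, or on the model. We work with $Y=U(\mathbf z-\bar\mu\mathbf 1)/\sqrt{\bar v}$, so $u_j=Ue_j$ and $\varepsilon=\delta$.

The standardized mixtures satisfy (A2) by convexity. For (A1), note that each component has Poincaré constant at most $1$ and density at least $c$ on $[1,2]$. With $\bar g=\int_1^2g$, the $l$-th component therefore satisfies

$$
\mathbb E_l(g-\bar g)^2\le(1+1/c)\operatorname{Var}_lg\le C\,\mathbb E_lg'^2 .
$$

Averaging over $l$ gives (A1) with an absolute constant.

*Rician model.* The third moment of $Z_x$ is $\gamma_3(x)+c_3(x)$. The third cumulant tensors under $\pi_t$ and $\pi_0$ thus differ by

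$$
V=tc_*\bar v^{-3/2}\sum_j\cos\vartheta_j\,u_j^{\otimes3}.
$$

Eq. (9) gives $\|V\|^2\ge ct^2R/N$. Since $H_3(Y)=A_3(Y)+K_3$, the two means of $\langle V,H_3(Y)\rangle$ differ by $\|V\|^2$. Both variances are at most $C\|V\|^2$ by Lemma 2. For $t^2=sN/R$, Eq. (5) gives a distance of at least $s/(s+C)$.

*Gaussian model.* At every parameter value, the score of $\mathbf z$ with respect to $t$ has the form $S=\sum_j\psi_j(\xi_j)$ with $|\psi_j|\le1$. The first four moments of each pixel do not depend on $t$, so $T_1=\dots=T_4=0$. Proposition 2 gives

$$
\|\mathbb E[S\mid Y]\|_2\le C\delta^2\sqrt N,
$$

and this bound is trivial when $\delta>\varepsilon_0$. It bounds the derivative in $t$ of the probability of every event determined by $Y$. The distance is therefore at most $Ct\delta^2\sqrt N$. Since $R\ge\delta^3N^2$, this is at most $C\sqrt{\delta s}$.

**Part (c).** If $R=o(N)$, part (a) and Pinsker's inequality show that the identity map gives equivalence.

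Conversely, suppose $R/N\ge s>0$ along a subsequence. If a randomized map converts every $\mathrm{Gau}_{\mathbf x}$ into $\mathrm{Ric}_{\mathbf x}$ with error at most $\eta$, part (b) implies

$$
\frac s{s+C}\le2\eta+C\sqrt{\delta s}.
$$

Since $\delta\to0$, the error $\eta$ cannot tend to zero. $\square$

### Proof of Theorem 3

The score of a statistic is the conditional expectation of the full score. The score of $\mathbf z$ in the direction $a$ is thus $S=\sum_ja_j\mathbb E[n_{1,j}\mid z_j]$. It satisfies $\|S\|_2\le\|a\|$ and $I_{\rm Ric}(a)=\|\mathbb E[S\mid Y]\|_2^2$.

Let $b$ be the mean of $U\mathbf z$, and let a dot denote differentiation in the direction $a$. Apply Proposition 2 with $k=2$. Here $T_1=\Sigma^{-1/2}\dot b$ and $T_2=\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}$, so

$$
\|T\|^2=\dot b^\top\Sigma^{-1}\dot b+\tfrac12\operatorname{tr}\big[(\Sigma^{-1}\dot\Sigma)^2\big]=I_{\rm Gau}(a).
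$$

This proves the inequality. For the last claim, $I_{\rm Gau}(e_j)\ge\delta\mu'(x_j)^2$. The function $\mu$ is even and strictly convex, so $\mu'(x_j)\ge\mu'(1)>0$ when $x_j\ge1$. $\square$

### Proof of Theorem 4

For the blank image, Eq. (9) gives $\|K_r\|^2=\kappa_r^2N^{2-r}R_r(0)$. The expression under the square root is therefore $\Delta_4/8$.

By symmetry of $\Omega$ and Cauchy–Schwarz, $R_4(\omega)\le\sum_{\omega'}R_2(\omega')^2=R_4(0)$. It follows that

$$
R_4(0)\ge m^4/N,\qquad R_5(0)\le mR_4(0). \tag{11}
$$

If $m\le N^{7/9}$, then $m\delta^4\le N^{-1/9}$, so Theorem 1(b) applies with $k=5$. Eq. (11) gives $\Delta_5=(1+O(\delta))\Delta_4$, which proves the formula.

If $m>N^{7/9}$, choose a symmetric submask whose size lies in $[N^{7/9}-2,N^{7/9}]$. It has $\Delta_4\ge cN^{1/9}$, so both sides of the formula tend to one for this submask. Both sides are monotone in the mask.

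These two cases cover every sequence of masks, which gives uniformity. $\square$

## 8 Sampling Masks

We first note that $\sup_{\mathbf x}\mathrm{TV}(\mathrm{Ric}_{\mathbf x},\mathrm{Gau}_{\mathbf x})\to0$ if and only if $R=o(N)$. Sufficiency follows from Theorem 2(a). For necessity, Theorem 4 and Eq. (11) force $m=o(N^{3/4})$, and then Theorem 2(c) applies. Eqs. (2) and (11) now show that no mask exceeds the thresholds $N^{2/3}$ and $N^{3/4}$ of Table 1.

**Cartesian:** Let $\Omega=\mathcal L\times\mathbb Z_d$ with $0\in\mathcal L=-\mathcal L$. The triples of lines $(0,l,-l)$ give $R_3(0)\ge N|\mathcal L|$. The distance stays bounded away from zero, and it tends to one if $|\mathcal L|\to\infty$.

**Low-pass:** Let $\Omega=\{-h,\dots,h\}^2$ with $2h+1\le d$. Then

$$
\tfrac9{16}m^2\le(3h^2+3h+1)^2\le R_3(0)\le R\le m^2 .
$$

**Uniform Random:** Keep each class $\{\omega,-\omega\}$ independently with probability $q$, where $qN\to\infty$. Put $f(j)=\sum_{\omega\in\Omega}e^{2\pi\mathrm i\,\omega\cdot j/d}$. Fourier inversion gives $R\le N^{-1}\sum_j|f(j)|^3$.

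For $j\ne0$, the variable $f(j)$ is a sum of independent bounded terms, with mean zero and variance $O(qN)$. Its fourth moment is therefore $O((qN)^2)$. Hence

$$
\mathbb ER\le C(qN)^3/N+C(qN)^{3/2},
$$

which is $o(N)$ when $qN=o(N^{2/3})$.

Conversely, suppose $qN\ge cN^{2/3}$. The grid contains $N^2-O(N)$ zero-sum triples whose entries lie in three distinct classes. There are $O(N^3)$ pairs of such triples sharing one class, and $O(N^2)$ pairs sharing more. The number of sampled triples thus has mean asymptotic to $q^3N^2$ and variance $O(q^5N^3+q^3N^2)$. By Chebyshev's inequality, $R_3(0)\ge c'N$ with probability tending to one.

**High-frequency Band:** Intersect the uniform random mask with the set of frequencies whose first coordinate lies in $(d/3,2d/3)$. The upper bound on $\mathbb ER$ remains valid. Three such coordinates sum to a number strictly between $d$ and $2d$, so $R_3(0)=0$.

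The grid has $N^3$ zero-sum quadruples. Of these, $O(N^2)$ repeat a class and $O(N)$ use only one class. Hence

$$
\mathbb ER_4(0)\le C(q^4N^3+q^2N^2+qN),
$$

which is $o(N^2)$ when $qN=o(N^{3/4})$. Theorem 4 completes the verification of Table 1.
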